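# Zero-Scale Asymptotic Functions of Polynomials

Claude

*Autonomous unpublished manuscript*

The zero set $R$ and the domain $D$ of a zero-scale asymptotic function are nested convex cones. We ask which pairs of cones come from polynomials on $\mathbb R^n$. For polynomials that are affine only along directions in which they are constant, we obtain exactly the semialgebraic pairs with $R$ closed and $D\cap(-\overline D)\subseteq R\cap(-R)$. For closed $D$, the same answer holds with no restriction on the polynomial. In particular, every closed convex semialgebraic cone in $\mathbb R^n$ is the set of directions along which some polynomial in $n$ variables is nonincreasing. Moreover, if the two cones of a proper lower semicontinuous function satisfy these conditions, then its zero-scale asymptotic function is a pointwise limit of those of polynomials with the same two cones. The limit cannot be avoided in general.

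Keywords: Asymptotic analysis, monotone polynomial, convex cone, semialgebraic set.

2020 Mathematics Subject Classification: 90C26, 90C23, 14P10, 52A20.

## 1. Introduction

A function may fail to decrease along a direction and yet never climb by more than a fixed amount. Flores-Bazán and Hadjisavvas [7] measured this amount by the *zero-scale asymptotic function*

$$f_{0,q}^\infty(v)=\sup_{x\in\operatorname{dom}f}\ \sup_{t>0}\,\big(f(x+tv)-f(x)\big).\tag{1}$$

Two convex cones are attached to it:

$$R(f)\doteq\{v: f_{0,q}^\infty(v)=0\}\subseteq D(f)\doteq\{v: f_{0,q}^\infty(v)<+\infty\}.$$

The first, denoted by $R_q$ in [7], consists of the directions along which $f$ is nonincreasing, and it governs the existence theorems of that paper. The second consists of the directions along which the jumps of $f$ are bounded.

The function (1) is computed for quadratics in [7, Section 6]. For $\frac12x^\top Ax+a^\top x$ on the whole space, it is the indicator function of $\{v:Av=0,\ a^\top v\le0\}$. Thus $R=D$, and this cone is a subspace or a half-space of a subspace. Higher degrees behave differently: for $3x-x^3$, the largest jump to the right equals $4$. This suggests the following question.

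*Which pairs of cones, and which jumps, are produced by polynomials on $\mathbb R^n$?*

Call a polynomial *nondegenerate* if it is constant along every direction along which it is affine. We prove in Theorem 4.6 that the pairs $(R(p),D(p))$ of nondegenerate polynomials are precisely the pairs of semialgebraic convex cones $R\subseteq D$ such that $R$ is closed and

$$D\cap(-\overline D)\subseteq R\cap(-R).\tag{2}$$

Condition (2) is automatic if $\overline D$ contains no line. The cone $D$ need not be closed, and neither cone needs a smooth boundary or an interior point. If $D$ is closed, the word "nondegenerate" can be deleted.

We then turn to the values. Suppose that $f$ is proper and lower semicontinuous (lsc), and that $R(f)$ and $D(f)$ are semialgebraic and satisfy (2). Theorem 5.2 gives polynomials with exactly these two cones whose zero-scale asymptotic functions converge pointwise to $f_{0,q}^\infty$. Equality is impossible in general, because $p_{0,q}^\infty$ is locally semiconvex on the relative interior of its domain (Theorem 3.4).

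We know of no earlier treatment of this inverse problem, even for the cone $R$ alone. Recession directions of quasiconvex polynomials are a classical subject [2], but these polynomials give no more cones than quadratics do (Proposition 3.3). Polynomials that are monotone along prescribed coordinate directions on a box are studied in [5], where monotonicity along further directions is harmless. Here it must fail for every direction outside $R$, and the jumps must be unbounded exactly outside $D$.

The closest antecedent of our method is Motzkin's work on eliminating polynomial inequalities with one additional variable [8], see also [9]. In our problem no additional variable is available, and the object to be prescribed is a gradient. We create a substitute for such a variable by magnifying a thin layer around a hyperplane, far from the origin. Across this layer the rate of descent has two wells. A narrow well destroys monotonicity outside $R$ while contributing only bounded jumps. A wider one produces unbounded jumps outside $D$.

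The paper is arranged in the following way. Section 2 fixes the notation and lists the tools. Section 3 derives the restrictions that polynomials impose on (1). Section 4 constructs polynomials with prescribed cones, and Section 5 deals with the values. Section 6 draws the consequences for monotone directions and gradient ranges.

## 2. Notation and preliminary facts

All cones contain the origin. We write $\overline C$, $\operatorname{ri}C$ and $\iota_C$ for the closure, the relative interior and the indicator function of a set $C$, and $|T|$ for the Lebesgue measure of $T\subseteq\mathbb R$. For a polynomial $p$ we set $\partial_vp\doteq\nabla p^\top v$. Then

$$R(p)=\{v:\partial_vp\le0\text{ on }\mathbb R^n\},\tag{3}$$

and $p$ is nondegenerate when $\partial_v^2p\equiv0$ implies $\partial_vp\equiv0$.

We call $g:\mathbb R^n\to[0,+\infty]$ *admissible* if it is lsc, subadditive, positively homogeneous of degree zero, and $g(0)=0$. By [7, Proposition 3.1], $f_{0,q}^\infty$ is admissible for every proper lsc function $f$. Conversely, an admissible $g$ satisfies $g_{0,q}^\infty=g$, since $g(x+tv)-g(x)\le g(v)$ with equality at $x=0$. So the admissible functions are exactly the zero-scale asymptotic functions of proper lsc functions.

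The Tarski–Seidenberg theorem will be used without mention. We also need the following facts, for which we refer to [3].

- **(S1)** Every semialgebraic set is a projection of a closed semialgebraic set.
- **(S2)** Every closed semialgebraic set is a finite union of sets $\{u_1\ge0,\dots,u_l\ge0\}$, where the $u_j$ are polynomials [3, Theorem 2.7.2].
- **(S3)** A continuous semialgebraic function on a closed semialgebraic set is bounded in absolute value by a polynomial $c(1+\|\cdot\|^2)^N$ [3, Proposition 2.6.2].
- **(S4)** Let $\psi:\mathbb R^m\times[0,+\infty[\,\to\mathbb R$ be semialgebraic. There is a rational $\kappa\in\,]0,1[$ such that, for every $s$ with $\limsup_{r\to+\infty}\psi(s,r)=+\infty$, one has $\psi(s,r)-r^\kappa\to+\infty$.

To see (S4), describe the graph of $\psi$ by sign conditions on finitely many polynomials. For fixed $s$, the product of those that do not become identically zero vanishes on the graph of $\psi(s,\cdot)$. Hence $\psi(s,\cdot)$ satisfies a nontrivial algebraic equation of degree at most some $e$ independent of $s$. The leading exponent of its Puiseux expansion at infinity, if positive, is then at least $1/e$, and $\kappa=1/(2e)$ will do.

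We use the Remez inequality in the following form, a consequence of [4, Theorem 5.1.1]. If $\rho$ is a polynomial of degree at most $d$ in one variable, $I$ is a compact interval of length one, and $T\subseteq I$ has positive measure, then

$$\max_I|\rho|\le(4/|T|)^d\,\sup_T|\rho|.\tag{4}$$

Finally, let $\gamma$ be proper and lsc, with $\gamma(s)/\|s\|\to+\infty$ as $\|s\|\to+\infty$. Its convex hull is then proper and lsc [10, Corollary 3.47], so its Fenchel biconjugate satisfies

$$\operatorname{dom}\gamma^{**}=\operatorname{conv}(\operatorname{dom}\gamma).\tag{5}$$

## 3. The zero-scale asymptotic function of a polynomial

### 3.1. Restrictions on the two cones

**Proposition 3.1.** *Let $p$ be a polynomial on $\mathbb R^n$, and set $R=R(p)$, $D=D(p)$.*

- (a) *$R$ and $D$ are semialgebraic convex cones, and $R$ is closed.*
- (b) *$D\cap(-D)=R\cap(-R)=\{v:\partial_vp\equiv0\}$.*
- (c) *If $v\in D\cap(-\overline D)$, then $\partial_v^2p\equiv0$ and $v\in R$.*

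*In particular, (2) holds if $p$ is nondegenerate, and also if $D$ is closed.*

**Proof.** (a): The function $p_{0,q}^\infty$ is admissible, and (1) shows that its epigraph is semialgebraic.

(b): If $\pm v\in D$, then $p$ is bounded, hence constant, on each line with direction $v$. The other inclusions are clear.

(c): Write $p(x+\tau v)=\sum_{i=0}^dc_i(x)\tau^i$ with $c_d\not\equiv0$. We may assume $d\ge1$. A nonconstant polynomial in $\tau$ whose jumps to the right are bounded has odd degree and negative leading coefficient. Hence $d$ is odd and $c_d\le0$, and it remains to exclude $d\ge3$.

Suppose $d\geq 3$. Fix $x$ with $c_d(x)\ne0$, and $w\in\operatorname{ri}D$. Since $\mathbb Rv\subseteq\overline D$, we have $w+av\in D$ for all $a\in\mathbb R$. Therefore

$$p(x+\tau v+w+av)-p(x+\tau v)=\sum_ic_i(x+w)(\tau+a)^i-\sum_ic_i(x)\tau^i$$

is bounded above in $\tau\in\mathbb R$. The coefficient of the odd power $\tau^d$ must vanish, so $c_d(x+w)=c_d(x)$. The coefficient of $\tau^{d-1}$ must then be nonpositive:

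$$c_{d-1}(x+w)-c_{d-1}(x)+d\,a\,c_d(x)\le0.$$

This cannot hold for all $a\in\mathbb R$. $\square$

**Example 3.2.** For the degenerate polynomial $p(x_1,x_2)=-x_1-x_2^3$, integrating the positive part of $\partial_vp$ along lines gives

$$p_{0,q}^\infty(v)=\begin{cases}0,&\text{if }v_1\ge0,\ v_2\ge0;\\ 4\big(-v_1/(3v_2)\big)^{3/2},&\text{if }v_1<0,\ v_2>0;\\ +\infty,&\text{otherwise.}\end{cases}$$

Here $D=\{v_2>0\}\cup\mathbb R_+(1,0)$. By Proposition 3.1(c), every polynomial with this domain is nonincreasing along $(1,0)$. So the pair $(\{0\},D)$ comes from no polynomial, although $D\cap(-D)=\{0\}$. The closure in (2) therefore cannot be omitted. $\square$

The next proposition is included for comparison. It is an easy consequence of a theorem in [1]: a quasiconvex polynomial of odd degree has the form $\phi(\xi^\top x)$, where $\phi$ is a monotone polynomial in one variable.

**Proposition 3.3.** *If $p$ is a quasiconvex polynomial on $\mathbb R^n$, then $R(p)=D(p)$, and this cone is a subspace or a closed half-space of a subspace.*

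**Proof.** Suppose that $p$ is bounded above on one ray with direction $v$. By [7, Proposition 3.6], it is bounded above on each such ray. Thus each function $t\mapsto p(x+tv)$ is constant or tends to $-\infty$, and by quasiconvexity it is nonincreasing. So $v\in R(p)$. In particular $D(p)=R(p)$.

Let $W$ be the span of $R(p)$. If $p$ is constant on all translates of $W$, then $R(p)=W$. Otherwise, choose $x$ such that $w\mapsto p(x+w)$ has degree $d\ge1$ on $W$. Its leading form has a nonpositive derivative along each $v\in R(p)$, and this derivative is not identically zero for some such $v$. Hence $d$ is odd, and $p(x+w)=\phi(\xi^\top w)$ on $W$ with $\phi$ increasing. The first paragraph now gives $R(p)=\{w\in W:\xi^\top w\le0\}$. $\square$

### 3.2. A restriction on the values

**Theorem 3.4.** *Let $p$ be a polynomial and $v_0\in\operatorname{ri}D(p)$. There is $C\ge0$ such that $p_{0,q}^\infty+C\|\cdot\|^2$ is convex on a neighborhood of $v_0$ in $D(p)$. In particular, $p_{0,q}^\infty$ is locally Lipschitz on $\operatorname{ri}D(p)$.*

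**Proof.** Set $g=p_{0,q}^\infty$, and let $W$ be the span of $D(p)$. All balls below are closed balls of $W$. Choose $r>0$ such that $\mathbb B(v_0,4r)$ lies in the convex hull of finitely many points of $D(p)$. By subadditivity and homogeneity, $g$ is bounded on this ball by some $M$.

Let $\mathcal F$ be the family of those polynomials

$$\pi(u)=p(x+tu)-p(x),\quad u\in W\qquad(x\in\mathbb R^n,\ t\ge0),$$

that are nonnegative at some point of $\mathbb B(v_0,r)$. On that ball, $g=\sup\mathcal F$.

Take $\pi\in\mathcal F$ and $v\in\mathbb B(v_0,r)$ with $\pi(v)\ge0$. If $u\in\mathbb B(v_0/2,r)$, then $2u$ and $2(v-u)$ belong to $\mathbb B(v_0,4r)$. Consequently

$$\pi(u)\le g(u)\le M,\qquad-\pi(u)\le\pi(v)-\pi(u)\le g(v-u)\le M.$$

So $\mathcal F$ is bounded in the finite dimensional space of polynomials on $W$ of degree at most $\deg p$. The Hessians of its members are thus uniformly bounded on $\mathbb B(v_0,r)$. For a suitable $C$, all the functions $\pi+C\|\cdot\|^2$ are convex there, and so is their supremum. $\square$

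**Example 3.5.** On $\mathbb R^2$, let $g(0)=0$, let $g=1$ on the open ray through $(1,1)$, let $g=2$ on the rest of $\mathbb R_+^2$, and let $g=+\infty$ elsewhere. This function is admissible, quasiconvex and semialgebraic, and its cones satisfy (2). By Theorem 3.4, it is not the zero-scale asymptotic function of any polynomial. $\square$

## 4. Polynomials with prescribed zero set and domain

### 4.1. Encoding the cones

Let $R\subseteq D$ be semialgebraic convex cones satisfying (2), with $R$ closed. We first put them in a convenient position.

**Remark 4.1.** Both cones are invariant under translation by $L\doteq R\cap(-R)$, and so is every admissible function with zero set $R$. If $P$ is the orthogonal projection onto $L^\perp$ and $p$ is a polynomial on $L^\perp$, then $(p\circ P)_{0,q}^\infty=p_{0,q}^\infty\circ P$. Moreover, $p\circ P$ is nondegenerate if $p$ is. For our constructions we may therefore assume $L=\{0\}$, and then $D\cap(-\overline D)=\{0\}$.

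If $D=\{0\}$, the polynomial $\|x\|^2$ realizes the only admissible function with this domain. If $n=1$ and $D\ne\{0\}$, we may take $D=\mathbb R_+$. An admissible function is then determined by its value $c$ at $1$. It is realized by $-x^3$ if $c=0$, and by $c(3x-x^3)/4$ if $c>0$. All these polynomials are nondegenerate.

In the remaining cases, take a linear form in the relative interior of the dual cone of $D$. It is positive on $\overline D\setminus(-\overline D)$, hence on $D\setminus\{0\}$. After a linear change of coordinates we have:

**(H)** $\mathbb R^n=\mathbb R^m\times\mathbb R$ with $m\ge1$, $(0,1)\in D$, and the last coordinate is positive on $D\setminus\{0\}$. $\square$

Under (H), points are written $(x,y)$, and we set

$$A\doteq\{s:(s,1)\in R\},\qquad B\doteq\{s:(s,1)\in D\},\qquad\omega=\omega(x)\doteq1+\|x\|^2.$$

The set $B$ is convex and contains $0$, but it may be unbounded or nonclosed. The set $A$ is convex and possibly empty. It is compact, because $R$ is closed and meets $\{y=0\}$ only at the origin.

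**Lemma 4.2.** *Assume (H). There are compact sets $A\subseteq B_1\subseteq B_2\subseteq\cdots$ with union $B$, and continuous semialgebraic functions $\alpha,\beta:\mathbb R^m\to\mathbb R$, such that:*

- (a) *$-\omega/2\le\alpha$ and $\alpha+1\le\beta\le\omega/2$ for large $\|x\|$;*
- (b) *$s^\top x\le\alpha(x)-1$ for all $s\in A$ and all $x$;*
- (c) *for each $j$, $\max_{s\in B_j}s^\top x\le\beta(x)-1$ for large $\|x\|$;*
- (d) *$\limsup_{\|x\|\to\infty}(s^\top x-\alpha(x))=+\infty$ if $s\notin A$, and $\limsup_{\|x\|\to\infty}(s^\top x-\beta(x))=+\infty$ if $s\notin B$.*

**Proof.** Put $\alpha(x)=1+\max_{s\in A}s^\top x$, or $\alpha(x)=-\|x\|$ if $A=\emptyset$. Then (b) holds. The first half of (d) follows by separation, or by taking $s^\top x\geq0$ if $A=\emptyset$.

By (S1), $B$ is the projection of a closed semialgebraic set $V\subseteq\mathbb R^m\times\mathbb R^l$. Enlarging $V$, we may assume that it contains $(A\cup\{0\})\times\{0\}$. Define

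$$\gamma(s)\doteq\inf\{\|s\|^2+\|w\|:(s,w)\in V\}.$$

The sublevel sets of $\gamma$ are projections of compact sets, so they are compact and $\gamma$ is lsc. Also $\operatorname{dom}\gamma=B$. Choose $c\ge0$ with $\gamma\le c$ on $A$, and set $B_j=\{\gamma\le c+j\}$.

The conjugate $\gamma^*$ is convex and semialgebraic, and

$$0\le\gamma^*(x)\le\|x\|^2/4,\qquad\alpha\le\gamma^*+c+1.$$

In particular $\gamma^*$ is continuous. By (5), $\sup_x(s^\top x-\gamma^*(x))=+\infty$ for all $s\notin B$. Let $\kappa$ be given by (S4) for

$$\psi(s,r)=\max_{\|x\|=r}\big(s^\top x-\gamma^*(x)\big),$$

and set $\beta(x)=\gamma^*(x)+\|x\|^\kappa$. This gives (a) and the second half of (d). Finally, $s^\top x-\beta(x)\le c+j-\|x\|^\kappa$ for $s\in B_j$, which gives (c). $\square$

### 4.2. A polynomial with two wells

The next lemma confines the real roots of a polynomial to a prescribed strip. Its proof absorbs inequalities one at a time, by passing from $G$ to $WG^2-u$ with a large weight $W$. This device is borrowed from earlier work on replacing semialgebraic sets by algebraic ones, compare [6, 8, 9].

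**Lemma 4.3.** *Let $\mu:\mathbb R^m\to\mathbb R$ be continuous and semialgebraic. There is a polynomial $\rho(x,z)$ such that, for every $x$, the polynomial $\rho(x,\cdot)$ has a real root and all its real roots lie in $]\mu(x),\mu(x)+1[$.*

**Proof.** Let $\Sigma=\{(x,z):\mu(x)<z<\mu(x)+1\}$. By (S2), the graph of $\mu+\frac12$ is a finite union of sets $S=\{u_1\ge0,\dots,u_l\ge0\}$. For each such $S$, we construct a polynomial that is positive outside $\Sigma$ and has a zero on every vertical line meeting $S$. The product of these polynomials is the required $\rho$.

On the closed complement of $\Sigma$, the function $\max_j(-u_j)$ is positive. By (S3), after multiplying all $u_j$ by a positive polynomial, we may assume that it is at least $2$ there. Put

$$F_i=\bigcup_{j\le i}\{u_j\le-2\},\qquad F_0=\emptyset.$$

Then $F_l$ contains the complement of $\Sigma$. We define polynomials $G_i$, positive on $F_i$, by

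$$G_0=\prod_{j=1}^l(1+u_j),\qquad G_i=W_iG_{i-1}^2-1-u_i\quad(1\le i\le l).$$

Here $W_i$ is a polynomial with $W_i\ge2+|u_i|$ everywhere and $W_iG_{i-1}^2\ge2+|u_i|$ on $F_{i-1}$. It exists by (S3), since $G_{i-1}>0$ on the closed set $F_{i-1}$. Then $G_i\ge1$ both on $F_{i-1}$ and on $\{u_i\le-2\}$, as required.

Now let $(x,z_0)\in S$. Let $z_1$ be the first point after $z_0$ at which $\min_ju_j(x,\cdot)=-1$. It exists because the vertical half-line leaves $\Sigma$. On $I=\{x\}\times[z_0,z_1]$, all $u_j$ are at least $-1$. Since $G_0(x,z_0)\ge1$ and $G_0(x,z_1)=0$, we have $G_0(I)\supseteq[0,1]$.

Suppose that $G_{i-1}(I)\supseteq[0,1]$. At a point of $I$ where $G_{i-1}=0$ we have $G_i\le0$, and at a point where $G_{i-1}=1$ we have $G_i\ge1$. Hence $G_i(I)\supseteq[0,1]$. By induction, $G_l$ has a zero on $I$. $\square$

We now build a narrow well of height about $\alpha$ and a wider well of height about $\beta$.

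**Lemma 4.4.** *Let $\alpha,\beta$ be continuous semialgebraic functions satisfying Lemma 4.2(a). There are a polynomial $\varphi(x,z)$ and a positive integer $b$ such that, for large $\|x\|$:*

- (a) *$\varphi(x,z)\ge\max\{z,\alpha(x)\}$ whenever $|z|\le\omega^3$;*
- (b) *$\varphi(x,z)\le\alpha(x)+1$ for some $z\in[-\omega,\omega]$;*
- (c) *the set $T_x\doteq\{z:|z|\le\omega^3,\ \varphi(x,z)<\beta(x)\}$ has measure at most $4\omega^{-b-1}$;*
- (d) *$\varphi(x,\cdot)\le\beta(x)+2$ on a subinterval of $[-\omega,\omega]$ of length $\omega^{-b}$.*

**Proof.** Let $\rho$ and $\sigma$ be given by Lemma 4.3 for $\alpha$ and $\beta$ respectively, and let $d\ge1$ be the degree of $\rho$ in $z$. For large $\|x\|$, the intervals $I_x=\,]\alpha(x),\alpha(x)+1[$ and $J_x=\,]\beta(x),\beta(x)+1[$ are disjoint.

Apply (S3) to $1/|\rho|$ and $1/|\sigma|$ on the complements of the two strips. We obtain a positive integer $a$ such that, for large $\|x\|$ and $|z|\le\omega^3$,

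$$|\rho|\ge\omega^{-a}\ \text{ if }z\notin I_x,\qquad|\sigma|\ge\omega^{-a}\ \text{ if }z\notin J_x.$$

Increasing $a$, we also have $|\rho|\le\omega^a$ and $|\partial\sigma/\partial z|\le\omega^a$ in this range. Define

$$\varphi\doteq z+\rho^2\big(\omega^{5a+2}\sigma\big)^{4d},\qquad b\doteq7a+2.$$

(a): Clearly $\varphi\ge z$. Thus $\varphi>\alpha$ on $I_x$ and $\varphi>\beta$ on $J_x$. For the other $z$ with $|z|\le\omega^3$,

$$\varphi\ge-\omega^3+\omega^{4d(4a+2)-2a}\ge\omega\ge\beta.$$

(b): Take for $z$ a root of $\rho(x,\cdot)$.

(c): The proof of (a) shows that $T_x\subseteq I_x$. On $T_x$ we have $\rho^2\omega^{4d(4a+2)}\le\beta-\alpha\le\omega$, hence $|\rho|\le\omega^{1-d(8a+4)}$. At the end points of $I_x$ we have $|\rho|\ge\omega^{-a}$. By (4),

$$|T_x|\le4\,\omega^{(a+1)/d-8a-4}\le4\,\omega^{-7a-3}.$$

(d): Let $z_0$ be a root of $\sigma(x,\cdot)$. On $[z_0-\omega^{-b},z_0]$, the mean value theorem gives $|\omega^{5a+2}\sigma|\le\omega^{-a}$. Hence $\varphi\le z_0+\omega^{2a-4da}\le\beta+2$ there. $\square$

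### 4.3. The construction

The polynomial we construct keeps its domain under perturbations of bounded degree. This will be needed in Section 5.

**Proposition 4.5.** *Assume (H), fix the sets $B_j$ of Lemma 4.2, and let $\nu\ge1$ be an integer. There is a polynomial $p$ on $\mathbb R^n$ such that:*

- (a) *$R(p)=R$, and $p_{0,q}^\infty$ is bounded on each $B_j\times\{1\}$;*
- (b) *$R(p+h)\subseteq R$ and $D(p+h)=D$ for every polynomial $h$ with $\deg h\le\nu$;*
- (c) *$\partial_v^2p\not\equiv0$ for every $v\ne0$.*

**Proof.** Take $\alpha,\beta$ from Lemma 4.2 and $\varphi,b$ from Lemma 4.4. Let $e=\deg\varphi$, choose an integer $k\ge\max\{3e+4,\nu\}$, and set $N=k+b$. With $\Phi(x,z)=\int_0^z\varphi(x,t)\,dt$, define

$$p_0(x,y)\doteq\frac{\omega^{N+1}}{2N+2}-\omega^b\,\Phi(x,\omega^ky),\qquad Y(x,y)\doteq(\omega+y^4)^{k-2}\,y.$$

Let $M=\deg p_0$, so that $M\ge2N+2>k$, and put $p_1\doteq p_0-Y^{2M+1}$. The polynomial $p$ will be $p_1-Cy$ for a suitable constant $C$.

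Fix $h$ with $\deg h\le\nu$. The restrictions of $p_1+h$ to the lines with direction $(s,1)$ are the functions

$$F(y)=F_{x,s}(y)\doteq(p_1+h)(x+ys,y),\qquad x\in\mathbb R^m.$$

*Step 1: estimates along lines.* Let $S\subseteq\mathbb R^m$ be bounded. We claim that there is $r>0$ such that, for all $s\in S$ and with $\omega=\omega(x)$,

$$F'(y)\le\omega^N\big(s^\top x-\varphi(x,\omega^ky)+1\big)\qquad\text{if }\|x\|\ge r,\ |y|\le\omega^{3-k};\tag{6}$$

$$F'(y)\ge\omega^N\big(s^\top x-\varphi(x,\omega^ky)-1\big)\qquad\text{if }\|x\|\ge r,\ |y|\le\omega^{1-k};\tag{7}$$

$$F'(y)\le0\qquad\text{if }\|(x,y)\|\ge r,\ |y|\ge\omega^{3-k}.\tag{8}$$

Below, the constants in $O(\cdot)$ may depend on $S$, $h$ and the data fixed above, but not on $x$, $y$ or $s\in S$. Write

$$\bar x=x+ys,\qquad\bar\omega=\omega(\bar x),\qquad z=\omega^ky,\qquad\bar z=\bar\omega^ky.$$

Differentiation gives

$$\frac{d}{dy}p_0(\bar x,y)=\bar\omega^N\Big(s^\top\bar x-\varphi(\bar x,\bar z)-\bar\omega^{-k}s^\top E(\bar x,\bar z)\Big),$$

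where $E(x,z)=\nabla_x\Phi+2\omega^{-1}(b\Phi+kz\varphi)\,x$.

Suppose that $|y|\le\omega^{3-k}$. Then $|z|\le\omega^3$, and

$$\bar x-x=O(\omega^{3-k}),\qquad\bar\omega/\omega=1+O(\omega^{3-k}),\qquad\bar z-z=O(\omega^{6-k}).$$

It follows that

$$\varphi(x,z)=O(\omega^{3e}),\qquad\varphi(\bar x,\bar z)-\varphi(x,z)=O(\omega^{3e+3-k}),\qquad E(\bar x,\bar z)=O(\omega^{3e+3}).$$

The derivative of $h$ along the line is $O(\omega^{\nu/2})$. By the choice of $k$,

$$\frac{d}{dy}(p_0+h)(\bar x,y)=\omega^N\big(s^\top x-\varphi(x,z)+O(\omega^{-1})\big).\tag{9}$$

Next we study $Y$ along the line, for arbitrary $y$. Put $\Omega=\bar\omega+y^4$. Since $\|\bar x\|^2\ge\frac12\|x\|^2-\|s\|^2y^2$, we have $\Omega\ge(\omega+y^2)/4$ for large $\|(x,y)\|$. Moreover,

$$Y'\doteq\frac{d}{dy}Y(\bar x,y)=\Omega^{k-2}\Big(1+(k-2)\,\frac{2y\,s^\top\bar x+4y^4}{\Omega}\Big),$$

with $|y|\,\|\bar x\|\le\Omega^{3/4}$ and $y^4\le\Omega$. Therefore

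$$\tfrac12\,\Omega^{k-2}\le Y'\le4k\,\Omega^{k-2}\qquad\text{for large }\|(x,y)\|.$$

In particular $(Y^{2M+1})'\ge0$ there, and (9) gives (6).

If $|y|\le\omega^{1-k}$, then $\Omega=O(\omega)$ and $Y=O(\omega^{-1})$. So $(Y^{2M+1})'=O(\omega^{k-2-2M})$, which tends to zero, and (9) gives (7).

If $|y|\ge\omega^{3-k}$ and $\|(x,y)\|$ is large, then

$$|Y|\ge4^{2-k}(\omega+y^2)^{k-2}\omega^{3-k}\ge4^{2-k}(\omega+y^2).$$

Thus $(Y^{2M+1})'$ exceeds a positive multiple of $(\omega+y^2)^{2M}$, while the derivative of $p_0+h$ is $O((\omega+y^2)^{M/2})$. This proves (8).

From now on, $r$ is enlarged as needed so that Lemmas 4.2 and 4.4 apply for $\|x\|\geq r$.

*Step 2: directions in $R$.* If $A=\emptyset$, set $C=0$. Otherwise take $S=A$ and $h=0$. By Lemmas 4.2(b) and 4.4(a), the right-hand side of (6) is nonpositive. Together with (8), this gives $F'(y)\le0$ whenever $\|(x,y)\|\ge r+1$. By compactness, there is $C$ such that $F'(y)\le C$ for all $x,y$ and all $s\in A$.

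Define $p\doteq p_1-Cy$. By (3), $R\subseteq R(p)$. Since $\nu\ge1$, the families $\{p+h:\deg h\le\nu\}$ and $\{p_1+h:\deg h\le\nu\}$ coincide. In Steps 3–5, $h$ is again arbitrary.

*Step 3: directions in $D$.* Take $S=B_j$ and first let $\|x\|\ge r$. By (8), $F'$ can be positive only where $|y|\le\omega^{3-k}$. There, (6) and Lemma 4.2(c) give

$$F'(y)\le\omega^N\big(\beta(x)-\varphi(x,\omega^ky)\big)\le\omega^N\big(\beta(x)-\alpha(x)\big)\le\omega^{N+1}.$$

The first inequality also shows that $F'(y)>0$ forces $\omega^ky\in T_x$. By Lemma 4.4(c),

$$\int_{\mathbb R}\max\{F'(y),0\}\,dy\le\omega^{N+1}\cdot4\omega^{-k-b-1}=4.$$

If $\|x\|\le r$, then $F'(y)\le0$ for $|y|\ge r+1$, so the same integral is bounded uniformly in such $x$ and in $s\in B_j$. The integral bounds every jump of $F$. Hence $(p_1+h)_{0,q}^\infty$ is bounded on $B_j\times\{1\}$, and $D\subseteq D(p_1+h)$.

*Step 4: the other directions $(s,1)$.* Take $S=\{s\}$ and $\|x\|\geq r$. By (7) and Lemma 4.4(b), there is $y$ with

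$$F'(y)\ge\omega^N\big(s^\top x-\alpha(x)-2\big).$$

If $s\notin A$, this is positive for a suitable $x$, by Lemma 4.2(d). So $(s,1)\notin R(p_1+h)$.

By (7) and Lemma 4.4(d), we have $F'\ge\omega^N(s^\top x-\beta(x)-3)$ on an interval of length $\omega^{-k-b}=\omega^{-N}$. Hence

$$(p_1+h)_{0,q}^\infty(s,1)\ge s^\top x-\beta(x)-3.$$

If $s\notin B$, Lemma 4.2(d) shows that $(s,1)\notin D(p_1+h)$.

*Step 5: directions with nonpositive last coordinate.* The function

$$(p_1+h)(x,0)=\frac{\omega^{N+1}}{2N+2}+h(x,0)$$

tends to $+\infty$ as $\|x\|\to\infty$. So $(s,0)\notin D(p_1+h)$ for $s\ne0$.

Now fix any $s$ and let $\|x\|$ be large. On the interval where $\omega/2\le\omega^ky\le\omega$, estimate (6) and the inequality $\varphi\ge z$ give

$$F'\le\omega^N(s^\top x-\omega/2+1)\le-\omega^N.$$

So $F$ drops by at least $\omega^{b+1}/2$ across this interval. Traversing it backwards shows that $-(s,1)\notin D(p_1+h)$.

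Steps 2–5 prove (a) and (b). For (c), note that $t\mapsto p(tv)$ has degree $2N+2$ if $v=(s,0)\ne0$, and degree $(4k-7)(2M+1)$ if the last coordinate of $v$ is nonzero. $\square$

**Theorem 4.6.** *For sets $R\subseteq D\subseteq\mathbb R^n$, the following are equivalent:*

- (a) *$R=R(p)$ and $D=D(p)$ for some nondegenerate polynomial $p$ on $\mathbb R^n$;*
- (b) *$R$ and $D$ are semialgebraic convex cones, $R$ is closed, and $D\cap(-\overline D)\subseteq R\cap(-R)$.*

*When $D$ is closed, a third equivalent condition is:*

- (c) *$R=R(p)$ and $D=D(p)$ for some polynomial $p$ on $\mathbb R^n$.*

**Proof.** Proposition 3.1 gives (a) $\Rightarrow$ (b), and also (c) $\Rightarrow$ (b) for closed $D$. The implication (b) $\Rightarrow$ (a) follows from Remark 4.1 and Proposition 4.5 with $h=0$. Finally, (a) $\Rightarrow$ (c) is trivial. $\square$

**Example 4.7.** Let $B$ be the open unit disc together with an arc of its boundary, and let $A\subseteq B$ be a closed triangle. By Theorem 4.6, there is a polynomial in three variables that is nonincreasing exactly along the cone over $A\times\{1\}$, and has bounded jumps exactly along the cone over $B\times\{1\}$. $\square$

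## 5. Approximation of the values

Example 3.5 shows that the values cannot always be prescribed exactly. They can, however, be approximated while both cones stay fixed. For an admissible $g$, consider the Pasch–Hausdorff envelopes [10, Example 9.11]

$$f_j(\zeta)\doteq\inf_u\{g(u)+j\|\zeta-u\|\},\qquad j\ge1.$$

They are Lipschitz, vanish at $0$, and increase pointwise to $g$. Replacing $u$ by $u+tv$ in the infimum, we get

$$f_j(\zeta+tv)\le f_j(\zeta)+g(v),\qquad t\ge0.\tag{10}$$

**Lemma 5.1.** *Let $g$ be admissible on $\mathbb R^m\times\mathbb R$, let $S\subseteq\mathbb R^m$ be bounded, and let $j\ge1$. There is a polynomial $h$ such that $h_{0,q}^\infty\le g$ on $S\times\{1\}$, and $|h(\zeta)-f_j(\zeta)|\le1/j$ for $\|\zeta\|\le j$.*

**Proof.** Put $\varepsilon=1/(3j)$. Convolution with a nonnegative mollifier gives a smooth function $f$ with $|f-f_j|\le\varepsilon$ which still satisfies (10).

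For small $\theta>0$, the independent linear forms $\ell_0=y$ and $\ell_i=y+\theta x_i$, $1\le i\le m$, are at least $1/2$ on $S\times\{1\}$. Let $Q_r=\{\max_i|\ell_i|\le r\}$, and fix $r$ such that $Q_{r/2}$ contains the ball $\|\zeta\|\le j$.

Approximate $f-\delta y$ by a polynomial in the $C^1$ norm on $Q_{2r}$, with $\delta>0$ small. This gives a polynomial $h_0$ such that, on $Q_{2r}$,

$$|h_0-f|\le\varepsilon,\qquad\partial_vh_0\le\partial_vf\quad\text{for all }v\in S\times\{1\}.$$

Set $h=h_0-\sum_i(\ell_i/r)^{2l+1}$, where $l$ is a large integer. For large $l$, the sum is at most $\varepsilon$ in absolute value on $Q_{r/2}$, which gives the required approximation.

Let $v\in S\times\{1\}$ and $\lambda=\max_i|\ell_i|/r$. The derivative of the sum along $v$ is at least $\lambda^{2l}/(2r)$. Hence $\partial_vh\le\partial_vf$ on $Q_{2r}$. Outside $Q_{2r}$ we have $\lambda>2$ and $\partial_vh_0=O(\lambda^{\deg h_0})$, uniformly in $v$. So $\partial_vh\le0$ there if $l$ is large.

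A segment with direction $v$ meets the convex set $Q_{2r}$ in at most one subsegment. The increment of $h$ on that subsegment is at most the increment of $f$, hence at most $g(v)$. On the rest of the segment $h$ does not increase. Thus $h_{0,q}^\infty(v)\le g(v)$. $\square$

**Theorem 5.2.** *Let $g$ be admissible on $\mathbb R^n$. Assume that its zero set $R$ and its domain $D$ are semialgebraic and satisfy (2). Then there are polynomials $p_j$ on $\mathbb R^n$ such that $R(p_j)=R$ and $D(p_j)=D$ for all $j$, and*

$$\lim_{j\to\infty}(p_j)_{0,q}^\infty(v)=g(v)\qquad\forall v\in\mathbb R^n.$$

**Proof.** Since $g$ is admissible, $R$ and $D$ are convex cones and $R$ is closed. By Remark 4.1, we may assume (H).

Let $h_j$ be given by Lemma 5.1 with $S=B_j$. Since $A\subseteq B_j$, we have $R\subseteq R(h_j)$. Let $\tilde p_j$ be given by Proposition 4.5 with $\nu\ge\deg h_j$. By part (a) of that proposition, we can choose $\lambda_j>0$ such that

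$$\lambda_j(\tilde p_j)_{0,q}^\infty\le1/j\ \text{ on }B_j\times\{1\},\qquad\lambda_j|\tilde p_j(\zeta)|\le1/j\ \text{ for }\|\zeta\|\le j.$$

Set

$$p_j\doteq h_j+\lambda_j\tilde p_j=\lambda_j(\tilde p_j+h_j/\lambda_j).$$

Both $h_j$ and $\tilde p_j$ are nonincreasing along $R$, so $R\subseteq R(p_j)$. Proposition 4.5(b) then gives $R(p_j)=R$ and $D(p_j)=D$.

By homogeneity, it remains to prove convergence at $v=(s,1)$ with $s\in B$. For large $j$ we have $s\in B_j$ and $\|v\|\le j$, and then

$$f_j(v)-\frac4j\le p_j(v)-p_j(0)\le(p_j)_{0,q}^\infty(v)\le g(v)+\frac1j.$$

Since $f_j(v)\to g(v)$, the proof is complete. $\square$

Only the two cones are required to be semialgebraic in Theorem 5.2. The function $g$ itself need not be.

## 6. Monotone directions and gradient ranges

For lsc convex functions, the zero-scale asymptotic function is always the indicator of a cone [7, Proposition 3.1(f)]. We can now say exactly which indicators arise from polynomials.

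**Corollary 6.1.** *For $K\subseteq\mathbb R^n$, the following are equivalent, where each $p$ is a polynomial in $n$ variables:*

- (a) *$K$ is a closed convex semialgebraic cone;*
- (b) *$p_{0,q}^\infty=\iota_K$ for some $p$;*
- (c) *$K$ is the set of all directions along which some $p$ is nonincreasing on $\mathbb R^n$;*
- (d) *$K$ is the closed convex cone generated by $\nabla p(\mathbb R^n)$ for some $p$.*

**Proof.** (a) $\Rightarrow$ (b): Apply Theorem 4.6 with $R=D=K$.

(b) $\Rightarrow$ (c) $\Rightarrow$ (a): These follow from (1) and Proposition 3.1(a).

(a) $\Leftrightarrow$ (d): By (3) and the bipolar theorem, the closed convex cone generated by $\nabla p(\mathbb R^n)$ is the polar of $R(p)$. Polarity is an involution on closed convex semialgebraic cones, so the claim follows from the equivalence of (a) and (c). $\square$

**Remark 6.2.** (i) If $\deg p\le4$, then $\partial_vp\le0$ means that the cubic part of $\partial_vp$ vanishes and that the remaining quadratic is nonpositive. Hence $R(p)$ is defined by a linear matrix inequality. In contrast, Corollary 6.1 covers the cones of Scheiderer [11], which are not even projections of sets defined in this way.

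(ii) For $n\ge3$, the degree in Corollary 6.1 cannot be bounded in terms of $n$ alone. Indeed, the cones $R(p)$ with $\deg p\le d$ form a semialgebraic family, so the number of their isolated extreme rays is bounded. Polyhedral cones in $\mathbb R^3$ can have arbitrarily many.

(iii) Two questions are not settled here. We have not described all the functions $p_{0,q}^\infty$, which are subject to the restriction of Theorem 3.4. Nor have we classified the pairs $(R(p),D(p))$ that violate (2). By Proposition 3.1, these occur only when $p$ is degenerate and $D(p)$ is not closed, as in Example 3.2. $\square$
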